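# Measuring the Discrepancy of a Parametric Model via Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $L^2$-distance between a regression function and a smooth parametric family, for strongly mixing data with exogenous covariates and bounded eighth moments. With independent observations, rates of estimation rest on smoothness and deteriorate with the dimension. We show that serial dependence can replace smoothness. Suppose that the maximal correlations of the covariates are $O(b^k)$ at lag $k$, and that the error autocovariance is a mixture of sequences $z^k$, with $z$ in a known finite union $E$ of discs and segments. If $E$ neither meets nor encloses the disc $\{|z|\le b\}$, the distance can be estimated at a polynomial rate, in every dimension and without any smoothness. Otherwise no estimator is uniformly consistent. We find the minimax rate up to logarithms, with an exponent given by a harmonic measure. For errors whose autocovariance is that of a function of a reversible Markov chain, we construct an upper confidence limit that needs neither smoothness nor knowledge of $E$. With independent atomless covariates, this limit is optimal up to logarithms at each Gaussian error law in that class. In the same setting, root-$n$ accuracy is possible exactly when the errors are finite sums of AR(1) processes with nonzero coefficients.

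KEY WORDS: Curse of dimensionality; Harmonic measure; Inadequacy index; Minimax rate; Model validation; Strong mixing.

Short title: Discrepancy via Serial Dependence

## 1 Introduction

A goodness-of-fit test can discredit a parametric regression model, but it cannot certify one. Certification requires an upper confidence limit for the distance between the model and the true regression function; see Dette and Munk (1998), and Kania et al. (2025) for the minimax theory of such imprecise hypotheses. Building on Doksum and Samarov (1995), El Ghouch, Genton and Bouezmarni (2010) expressed this distance as an inadequacy index $\zeta^2$, the share of the residual variation that is due to misspecification. They obtained a root-$n$ estimator from strongly mixing data by local polynomial smoothing. With $d$ covariates, their method needs more than $d/2$ derivatives. The requirement is therefore most severe when $d$ is large, which is when a parametric model is most needed.

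For independent data this difficulty is intrinsic. If the regression function has Hölder smoothness $s<d/4$, the mean residual variance cannot be estimated faster than $n^{-4s/(4s+d)}$ (Robins et al., 2009). An unknown design density makes matters worse. For homoscedastic errors and $1<s<d/4$, Aronow and Lopatto (2026) showed that the exponent is then $2(s+1)/(d+4)$; see also Dobriban et al. (2026). Without smoothness there is no rate at all (Devroye et al., 2003), because a rough function evaluated at random points looks like white noise. The same confusion limits distribution-free inference (Barber, 2020).

El Ghouch et al. (2010) treat dependence as a nuisance that turns out to be harmless. Their simulation study suggests a different view. It combines independent covariates with AR(1) errors, so that the lack of fit is the only white component of the residuals. If $c_k$ is the residual autocovariance at lag $k$, the error variance equals $c_1^2/c_2$, and the discrepancy follows with no smoothing. This is the classical identification of an autoregression observed in noise (Pagano, 1974). It is of limited use for validation, since it certifies one parametric model by trusting another.

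We determine how much of this effect survives when the error autocovariance is nonparametric and the covariates are themselves dependent.

- Theorem 1 gives a necessary and sufficient condition for uniformly consistent estimation without smoothness, together with the minimax exponent. For example, take independent covariates and errors that are any mixture of AR(1) processes with coefficients in $[a,r]\subset(0,1)$. The exponent is then at least $(2/\pi)\arctan\sqrt a$ in every dimension.
- Theorems 2 and 3 concern validation when the errors have the autocovariance of a function of a reversible chain. A single confidence limit is valid over this whole class, white noise included. With independent covariates it is nearly optimal at each Gaussian member.
- Theorem 4 treats uncorrelated errors, covariates sampled from a reversible diffusion, and Lipschitz regression functions. The optimal dimension-free rate still tends to zero, but only like $1/\ln\ln n$.

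Several ingredients are borrowed. Benjamini and Yu (2013) used the temporal structure of noise to estimate explainable variance from repeated stimuli. Berg and Song (2023) exploited the moment representation of reversible autocovariances. The duality between linear estimators and hardest pairs of hypotheses goes back to Donoho (1994), and Polyanskiy et al. (2017) combined such a duality with complex analysis. Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020). Judging a confidence limit at each individual law follows Cai et al. (2013). To our knowledge, the resulting rates and optimality theorems for the discrepancy are new. All of them require exogeneity, which excludes lagged responses as covariates. We have not optimized the logarithmic factors.

Section 2 describes the estimator and Section 3 gives its rate. Validation is the subject of Section 4, and uncorrelated errors that of Section 5. The Appendix contains the proofs.

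## 2 Estimation Procedure

### 2.1 Problem setting

Let $(X_t,Y_t)$ be a strictly stationary process in $\mathbb R^d\times\mathbb R$, observed for $t=1,\dots,n$, with strong mixing coefficients $\alpha(k)$. Put
$$m(x)=\mathbb E(Y_t\mid X_t=x),\qquad \epsilon_t=Y_t-m(X_t),\qquad \gamma_k=\mathbb E(\epsilon_0\epsilon_k),\qquad \sigma^2=\gamma_0 .$$
The parametric family is $\mathcal M=\{m(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^q$ is a compact rectangle with nonempty interior.

Fix $0\le b<r<1$ and an integer $k_0\ge0$. The memory of the covariates will be bounded by
$$\rho_k=1\quad(k\le k_0),\qquad \rho_k=b^{k-k_0}\quad(k>k_0).$$
The memory of the errors will be described by a set $E\subset\{z\in\mathbb C:|z|\le r\}$. This set is symmetric about the real axis, and is a nonempty finite union of closed discs and segments of positive diameter. We write $F=\{|z|\le b\}$ and use the convention $0^0=1$.

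### 2.2 The parameter of interest

Let $Y_t(\theta)=Y_t-m(\theta,X_t)$, $\Delta(\theta,x)=m(x)-m(\theta,x)$ and $T(\theta)=\mathbb E\Delta^2(\theta,X_0)$. The discrepancy, the residual variation and the inadequacy index are
$$T=\min_\theta T(\theta),\qquad S^2=T+\sigma^2,\qquad \zeta^2=T/S^2 .$$
No weight function is needed, because nothing is estimated locally in $x$. The minimizer need not be unique.

### 2.3 The residual autocovariances

Put $c_0(\theta)=\mathbb EY_0^2(\theta)$ and $c_k(\theta)=\mathrm{Cov}(Y_0(\theta),Y_k(\theta))$ for $k\ge1$. With $\bar Y(\theta)$ the sample mean of the residuals, their empirical versions are
$$\hat c_0(\theta)=\frac1n\sum_{t=1}^nY_t^2(\theta),\qquad \hat c_k(\theta)=\frac1{n-k}\sum_{t=1}^{n-k}Y_t(\theta)Y_{t+k}(\theta)-\bar Y^2(\theta).$$
Let $\hat\theta$ minimize $\hat c_0$, and put $\hat S^2=\hat c_0(\hat\theta)$.

We identify a real sequence $h=(h_k)_{k\ge0}$ with the function $h(z)=\sum_kh_kz^k$, and write
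$$\rho(h)=\sum_{k\ge1}\rho_k|h_k|,\quad \|h\|_E=\max_E|h|,\quad \|h\|_*=\sum_{k\ge0}(k+1)^2|h_k|,\quad |h|_2^2=\sum_{k\ge1}h_k^2 .$$
If the covariates are exogenous and $h$ is a polynomial with $h(0)=1$, then
$$\sum_kh_kc_k(\theta)=T(\theta)+\sum_{k\ge1}h_k\,\mathrm{Cov}\{\Delta(\theta,X_0),\Delta(\theta,X_k)\}+\sum_{k\ge0}h_k\gamma_k. \tag{1}$$
Under the assumptions below, the second term is small when $h$ is close to $1$ on $F$. The third is small when $h$ is close to $0$ on $E$.

### 2.4 Our estimator of $\zeta^2$

Define $T_n(h)=\sum_kh_k\hat c_k(\hat\theta)$ and $N=\lceil2\ln n/\ln(1/r)\rceil$. Among real polynomials of degree at most $N$ with $h(0)=1$, let $h^*$ minimize
$$\rho(h)+\|h\|_E+n^{-1/2}\|h\|_* . \tag{2}$$
This is a convex program in $N$ variables that does not involve the data. We estimate $T$ by $T_n(h^*)$. The estimator $\hat\zeta^2$ is $T_n(h^*)/\hat S^2$ truncated to $[0,1]$, with $\hat\zeta^2=0$ if $\hat S=0$.

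## 3 Main Results

We write $u_n\preceq v_n$, or $v_n\succeq u_n$, if $u_n\le(\ln n)^Cv_n$ for some constant $C$ and all large $n$. Fix $B\ge1$.

ASSUMPTIONS (A)

**(A1)** The map $\theta\mapsto m(\theta,x)$ is $q$ times continuously differentiable. It and its derivatives up to order $q$ are bounded by a function $M(x)$ with $\|M(X_0)\|_8\le B$.

**(A2)** $\|m(X_0)\|_8\le B$, $\|\epsilon_0\|_8\le B$, $\sigma^2\ge1/B$ and $\sum_{k\ge1}\alpha(k)^{1/2}\le B$.

**(A3)** $\mathbb E(\epsilon_t\mid X_{t'})=0$ for all $t,t'$.

**(A4)** $|\mathrm{Corr}\{f(X_0),g(X_k)\}|\le\rho_k$ for all $k\ge1$ and all nonconstant square integrable $f,g$.

**(A5)** $\gamma_k=\int_Ez^k\,d\mu(z)$ for all $k\ge0$, where $\mu$ is a complex measure of total variation at most $B$.

No regularity is imposed on $m$ or on the marginal law of the covariates, and the errors may be heteroscedastic. With $b=0$, (A4) covers $k_0$-dependent covariates. With $k_0=0$, it covers Markov chains whose transition operator has norm at most $b$ on centered functions. For $B$ large enough, (A5) holds for an autoregression with distinct inverse roots in $E$. It also allows continuous mixtures, so the class of autocovariances is infinite dimensional.

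The first lemma controls all weight sequences at once.

LEMMA 1 *Under (A1)–(A4) there is a random variable $Z_n\ge0$ with $\mathbb EZ_n\le V$, where $V$ depends only on $B$ and $\Theta$, such that*
$$|\hat S^2-S^2|\le n^{-1/2}Z_n,\qquad 0\le T(\hat\theta)-T\le2n^{-1/2}Z_n .$$
*Moreover, every real polynomial $h$ of degree at most $n/2$ with $h(0)=1$ satisfies*
$$\Big|T_n(h)-T(\hat\theta)-\sum_kh_k\gamma_k\Big|\le\rho(h)T(\hat\theta)+n^{-1/2}Z_n\|h\|_* .$$

It remains to evaluate (2). Put $K=E\cup F$ if $b>0$, and $K=E$ if $b=0$. Let $\omega$ be the continuous function on the closed unit disc that equals $0$ on $K$, equals $1$ on the unit circle, and is harmonic elsewhere. Thus $\omega(z)$ is the probability that planar Brownian motion started at $z$ reaches the circle before $K$. Define
$$\kappa=\tfrac12\,\inf_{\Gamma}\ \max_{z\in\Gamma}\omega(z), \tag{3}$$
where $\Gamma$ runs over the paths from $F$ to $E$ in the open unit disc.

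We have $0\le\kappa<1/2$, and $\kappa=\omega(0)/2$ when $b=0$. Also, $\kappa>0$ if and only if $F$ lies in the unbounded component of $\mathbb C\setminus E$. These facts are checked in the Appendix.

LEMMA 2

*(a) If $\kappa>0$, the minimum of (2) is $\preceq n^{-\kappa}$.*

*(b) For real $h\in\ell^2$, let*
$$\Lambda_n(h)=|h_0-1|+\sum_{k\ge1}b^k|h_k|+\|h\|_E+n^{-1/2}|h|_2 .$$
*Then $\inf_h\Lambda_n(h)\succeq n^{-\kappa}$. If $\kappa=0$, then $\inf_h\Lambda_n(h)\ge1$.*

Part (b) limits only estimators that are linear in the autocovariances. The next theorem shows that no other use of the data improves the exponent. From now on, $B_0$ is a sufficiently large constant depending only on $r$.

THEOREM 1 *Let $\mathcal P(E)$ be the class of laws satisfying (A1)–(A5).*

*(i) If $\kappa>0$, then*
$$\sup_{\mathcal P(E)}\mathbb E|\hat\zeta^2-\zeta^2|\preceq n^{-\kappa},$$
*with constants that do not depend on $d$.*

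*(ii) Let $B\ge B_0$, and fix an atomless law $Q$ on $\mathbb R^d$ under which (A1) holds. Consider the laws in $\mathcal P(E)$ with $X_t\sim Q$ and with Gaussian errors independent of the covariate process. Let $R_n$ be the minimax mean absolute error for $\zeta^2$ over these laws. Then $R_n\succeq n^{-\kappa}$. If $\kappa=0$, then $\liminf_nR_n>0$.*

*(iii) Suppose in addition that $b=0$, that $Q$ is uniform on $[0,1]^d$, and that $0<4s/(4s+d)\le\kappa$. Then $R_n\succeq n^{-\kappa}$ still holds when the covariates are i.i.d. and $m$ is restricted to the unit Hölder ball of order $s$.*

*The same statements hold for $T$, with the estimator $T_n(h^*)$.*

REMARK 1

- For $E=[a,r]$ with $0<a<r$, uniformly consistent estimation is possible exactly when $b<a$. The covariates must forget their past faster than every component of the errors.

- For this $E$ and $b=0$, reflection in the unit circle extends $\omega$ to the complement of $[a,r]\cup[1/r,1/a]$. There it is the real part of an elliptic integral of the first kind. Hence
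$$\kappa=\frac{\int_0^aw(x)\,dx}{2\int_{-1}^aw(x)\,dx},\qquad w(x)=\{(a-x)(r-x)(1-ax)(1-rx)\}^{-1/2}.$$
As $r\uparrow1$, this decreases to $(2/\pi)\arctan\sqrt a$, as the substitution $y^2=(a-x)/(1-ax)$ shows.

- For $a=0.5$ and $a=0.9$ the last formula gives $0.39$ and $0.48$, in any dimension. With i.i.d. data, two derivatives and $d=20$, the exponent cannot exceed $2/7$. By part (iii), any fixed degree of smoothness ceases to improve the exponent once $d$ is large.

## 4 Validation of a Parametric Model

### 4.1 An upper confidence limit

To validate the model at a tolerance $\tau\in(0,1)$, one must reject
$$H_{\tau,0}:\zeta^2\ge\tau\quad\text{in favor of}\quad H_{\tau,1}:\zeta^2<\tau .$$
A validation should remain trustworthy when the time scales of the covariates and errors overlap. We therefore replace (A5) by a condition that involves no separation.

**(A5+)** $\gamma_k=\int_{-r}^r\lambda^k\,d\mu(\lambda)$ for all $k\ge0$, where $\mu$ is a nonnegative measure.

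By the spectral theorem, (A5+) holds when the errors are a centered function of a stationary reversible Markov chain whose operator has norm at most $r$ on centered functions. It includes white noise, AR(1) processes with coefficient in $[-r,r]$, and uncorrelated sums of such processes. Let $\mathcal P_+$ be the class of laws satisfying (A1)–(A4) and (A5+).

If $h\ge0$ on $[-r,r]$, the last term of (1) is nonnegative whatever $\mu$ may be. The weights can then be chosen from the data. Let $\mathcal H_n$ consist of the real polynomials of degree at most $n/2$ with
$$h(0)=1,\qquad h\ge0\ \text{ on }[-r,r],\qquad \rho(h)\le1/2 .$$
For a level $\alpha\in(0,1/2)$, put $v=V/\alpha$ and
$$U_n=\inf_{h\in\mathcal H_n}\frac{T_n(h)+n^{-1/2}v\|h\|_*}{1-\rho(h)},\qquad \zeta^2_{n,+}=\frac{U_n}{\hat S^2-n^{-1/2}v}.$$
The last ratio is truncated to $[0,1]$, and is set to $1$ if its denominator is not positive. We reject $H_{\tau,0}$ when $\zeta^2_{n,+}<\tau$. The procedure uses $B,b,k_0$ and $r$, but no other information about $\mu$.

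THEOREM 2 *For every law in $\mathcal P_+$ the following statements hold.*

*(i) $P(\zeta^2\le\zeta^2_{n,+})\ge1-\alpha$ for every $n$.*

*(ii) $\zeta^2_{n,+}\le\zeta^2+\mu([-b,b])/S^2+o_p(1)$. In particular, the test is consistent if $\mu([-b,b])=0$.*

*(iii) If $\mu$ is supported on $[a,r]$ for some unknown $a\in(b,r)$, then $\mathbb E(\zeta^2_{n,+}-\zeta^2)_+\preceq n^{-\kappa}$, where $\kappa$ is the exponent (3) for $E=[a,r]$.*

*(iv) If $b=0$ and $\mu$ has finite support not containing $0$, then $\mathbb E(\zeta^2_{n,+}-\zeta^2)_+=O(n^{-1/2})$.*

REMARK 2

- Suppose that the reversible chain is sampled from a continuous-time process with a strongly continuous semigroup. Its transition operator is then injective, so $\mu(\{0\})=0$. With $k_0$-dependent covariates, validation is consistent for all such errors.

- Part (iv) covers the dependent design simulated by El Ghouch et al. (2010). It gives root-$n$ accuracy in every dimension, although neither smoothness nor the AR(1) form is assumed for coverage.

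- One may drop (A5+) by requiring $\mathrm{Re}\,h\ge0$ on the unit circle, instead of $h\ge0$ on $[-r,r]$. Herglotz's theorem gives $\sum_kh_k\gamma_k\ge0$, so (i) persists. For $b=k_0=0$, Fejér weights in (8) below give
$$\zeta^2_{n,+}\le\zeta^2+\min_uf(u)/S^2+o_p(1),\qquad f(u)=\gamma_0+2\sum_{k\ge1}\gamma_k\cos ku .$$
For AR(1) errors with coefficient $0.95$, the extra term is at most $1/39$.

### 4.2 Optimality at each error law

Let $b=k_0=0$, and define
$$\delta_n(\mu)=\inf\Big\{\int h\,d\mu+n^{-1/2}|h|_2:\ h\in\ell^2\text{ real},\ h(0)=1,\ h\ge0\text{ on }[-r,r]\Big\}.$$
This quantity determines how well a model can be validated at one given law, even by a procedure designed for that law.

THEOREM 3 *Let $b=k_0=0$.*

*(i) For all large $n$ and every law in $\mathcal P_+$,*
$$\mathbb E(\zeta^2_{n,+}-\zeta^2)_+\le C(\ln n)^{5/2}\delta_n(\mu).$$

*(ii) Let $B\ge B_0$. Let $P\in\mathcal P_+$ satisfy (A2) with $B/2$ in place of $B$, and have i.i.d. atomless covariates and Gaussian errors independent of them. Then every upper confidence limit $\bar\zeta^2$ with coverage at least $1-\alpha$ over $\mathcal P_+$ satisfies*
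$$P\{\bar\zeta^2\ge\zeta^2+c\,\delta_n(\mu)\}\ge1/2,$$
*where $c>0$ depends only on $B,r$ and $\alpha$.*

*(iii) We have $\delta_n(\mu)\to\mu(\{0\})$. If $\mu$ has finite support not containing $0$, then $\delta_n(\mu)\asymp n^{-1/2}$. In every other case $\sqrt n\,\delta_n(\mu)\to\infty$.*

*(iv) Suppose that the support of $\mu$ is a finite union $E\not\ni0$ of nondegenerate intervals, on which $\mu$ dominates a positive multiple of Lebesgue measure. Then $n^{-\kappa}\preceq\delta_n(\mu)\preceq n^{-\kappa}$.*

In the setting of (ii), Theorems 2 and 3 show that root-$n$ validation is possible if and only if the errors are a finite sum of independent AR(1) processes with nonzero coefficients. For white errors $\delta_n(\mu)=\sigma^2$, and the familiar impossibility for independent data is recovered.

## 5 Uncorrelated Errors and Persistent Covariates

We now exchange the roles of the two processes. Let $X_t$ be sampled at integer times from a stationary diffusion
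$$dX_u=-\nabla\Phi(X_u)\,du+\sqrt2\,dW_u$$
in $\mathbb R^d$. Here $\Phi$ is unknown, $\nabla\Phi$ is Lipschitz, and the stationary density is proportional to $e^{-\Phi}$. Let $\mathcal L_d$ be the class of such models that satisfy (A1)–(A3), have serially uncorrelated errors, and have $B$-Lipschitz functions $m$ and $m(\theta,\cdot)$.

If the covariates were drawn independently from the same marginal laws, no estimator would be consistent uniformly in $d$, even for linear $m$; see Verzelen and Gassiat (2018). Under the diffusion, take $h(z)=(1-z)^J$ with $J=\lfloor\frac14\log_2n\rfloor$, and put $\tilde\sigma^2=T_n(h)-\bar Y^2(\hat\theta)$. Let $\tilde\zeta^2$ be $1-\tilde\sigma^2/\hat S^2$ truncated to $[0,1]$.

THEOREM 4 *For all large $n$,*
$$\sup_d\sup_{\mathcal L_d}\mathbb E|\tilde\zeta^2-\zeta^2|\le C/\ln\ln n .$$
*If $B$ is large enough and $\mathcal M$ consists of the constants in $[-1,1]$, this worst-case risk is at least $c/\ln\ln n$ for every estimator.*

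## 6 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We begin with two elementary bounds.

If $\tilde T$ is any estimate of $T$, and $\tilde\zeta^2$ is $\tilde T/\hat S^2$ truncated to $[0,1]$, then
$$S^2|\tilde\zeta^2-\zeta^2|\le|\tilde T-T|+2|\hat S^2-S^2|. \tag{4}$$
If $p$ is the Taylor section of degree $N$ of $h\in\ell^2$, then
$$\max_{|z|\le r}|h-p|\le Cr^N|h|_2\le Cn^{-2}|h|_2. \tag{5}$$

The lower bounds use two facts about Gaussian laws.

**(G1)** If the eigenvalues of $\Sigma$ are at least $\lambda>0$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $2\|\Sigma'-\Sigma\|_{\rm Fr}/\lambda$. Indeed, when this bound is at most $1$, the Kullback–Leibler divergence is at most $\|\Sigma'-\Sigma\|_{\rm Fr}^2/(2\lambda^2)$, and Pinsker's inequality applies. For $n\times n$ autocovariance matrices,
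$$\|\Sigma'-\Sigma\|_{\rm Fr}^2\le2n\sum_{k\ge0}(\gamma_k'-\gamma_k)^2 .$$
The eigenvalues of $\Sigma$ are at least the minimum of the symbol $f(u)=\gamma_0+2\sum_{k\ge1}\gamma_k\cos ku$. For $\gamma_k=\mathrm{Re}\,z^k$ with $|z|\le r$, the symbol is an average of two Poisson kernels, so $f\ge(1-r)/(1+r)$.

**(G2)** For two jointly Gaussian families, the maximal correlation between the generated $\sigma$-fields equals the supremum of the correlations between linear combinations. It also bounds their strong mixing coefficient (Kolmogorov and Rozanov, 1960). For the past and future of one stationary sequence at lag $k$, this supremum is at most $\sum_{j\ge k}|\gamma_j|/\min f$. For a process with independent coordinates, it is the maximum over the coordinates, whatever their number.

### Proof of Lemma 1

Put
$$Z_n=\sqrt n\max_{k\le n/2}(k+1)^{-2}\sup_\theta|\hat c_k(\theta)-c_k(\theta)| .$$
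Iterating the inequality $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ over the coordinates gives
$$\sup_\Theta|g|\le C\sum_{A\subset\{1,\dots,q\}}\int_\Theta|\partial_Ag|\,d\theta, \tag{6}$$
where $\partial_A$ differentiates once in each coordinate of $A$.

By (A1) and (A2), the variables $\partial_A\{Y_t(\theta)Y_{t+k}(\theta)\}$ are bounded in $L^4$. Their covariance at lag $j$ is at most $C$ for $j\le k$. For $j>k$ it is at most $C\alpha(j-k)^{1/2}$, by Davydov's inequality. Their average therefore has variance at most $C(k+1)/n$.

By (6) and Minkowski's inequality, the supremum over $\theta$ of the centered average of $Y_t(\theta)Y_{t+k}(\theta)$ has $L^2$-norm at most $C\{(k+1)/n\}^{1/2}$. The same argument applies to $\bar Y(\theta)$ and gives
$$\mathbb E\sup_\theta|\bar Y^2(\theta)-\{\mathbb EY_0(\theta)\}^2|\le Cn^{-1/2}. \tag{7}$$
Hence $\mathbb EZ_n\le C\sum_k(k+1)^{-3/2}=:V$. So far only (A1) and (A2) have been used.

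Since $c_0(\theta)=T(\theta)+\sigma^2$, the first two claims follow by comparing the minima of $c_0$ and $\hat c_0$. Assumption (A3) gives (1), and (A4) bounds the $k$th covariance in (1) by $\rho_kT(\theta)$. This proves the last claim. □

### Proof of Lemma 2

Let $\mathbb D$ be the open unit disc and $L=\ln n$. For the potential theory used here, see Ransford (1995).

*Properties of $\omega$.* The function $\omega$ is subharmonic and smaller than $1$ in $\mathbb D$. Since $K$ is a finite union of nondegenerate continua, Beurling's projection estimate gives $\omega(z)\le C\,\mathrm{dist}(z,K)^{1/2}$. With the gradient estimate for positive harmonic functions, this shows that $\omega$ is Hölder continuous of order $1/2$ on compact subsets of $\mathbb D$.

Let $b=0$ and $\omega(0)<t<1$. By the minimum principle, the component of $\{\omega<t\}$ containing $0$ meets $E$. Thus $2\kappa=\omega(0)$.

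For any $b$, suppose that $F$ lies in the unbounded component of $\mathbb C\setminus E$. A circle about $0$ of radius slightly larger than $b$ is then connected to $\partial\mathbb D$ outside $K$, so $\omega>0$ on it. Every path from $F$ to $E$ crosses this circle, and hence $\kappa>0$.

Otherwise $F$ meets $E$, or lies in a bounded component of $\mathbb C\setminus E$, where $\omega=0$. In both cases $\kappa=0$, and some $z\in F$ satisfies $|h(z)|\le\|h\|_E$ for all $h$. Then $\Lambda_n(h)\ge|h(z)-1|+|h(z)|\ge1$, which is the last claim of (b).

*Part (a).* For large $n$ there is a Lipschitz function $\chi:\mathbb D\to[0,1]$ with the following properties:

- $\chi=1$ on $\{|z|\le1/L\}$ and within distance $L^{-2}$ of $F$;
- $\chi=0$ within distance $L^{-2}$ of $E$;
- $|\nabla\chi|\le CL$, and $\nabla\chi=0$ almost everywhere outside $\{\omega\ge2\kappa-C/L\}$.

If $b=0$, take $\chi=\min\{1,(2-L|z|)_+\}$. If $b>0$, let $G$ be the component of $\{\omega<2\kappa\}$ containing $F$. It does not meet $E$, by (3). Take $\chi=\min\{1,L(2\kappa-\omega)\}$ on $G$, and $\chi=0$ elsewhere. The gradient bound holds because $\nabla\omega$ is bounded on $\{\kappa\le\omega\le2\kappa\}$.

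We use Theorem 4.4.2 of Hörmander (1990) in the following form. If $\phi$ is subharmonic on $\mathbb D$ and $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\phi}\le4\int|g|^2e^{-\phi}$. With $\phi=L\omega$ and $g=z^{-k_0-1}\bar\partial\chi$, this gives
$$\int_{\mathbb D}|u|^2n^{-\omega}\preceq n^{-2\kappa}.$$

The function $f=\chi-z^{k_0+1}u=\sum_kf_kz^k$ is holomorphic on $\mathbb D$. Also, $u$ is holomorphic wherever $\chi$ is locally constant. In particular $f=1+O(z^{k_0+1})$ near $0$.

On a disc of radius $L^{-2}$ centered in $K$ we have $n^\omega\le C$. The mean value inequality therefore gives $\max_K|u|\preceq n^{-\kappa}$, and so $\|f\|_E\preceq n^{-\kappa}$. If $b>0$, Cauchy's inequality on $F$ also gives $\max_{k\ge1}b^k|f_k|\preceq n^{-\kappa}$. Finally, $\omega\le1$ implies
$$\pi\sum_k\frac{|f_k|^2}{k+1}=\int_{\mathbb D}|f|^2\preceq n^{1-2\kappa}.$$

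Take $h_k=\mathrm{Re}\,f_k$ for $k\le N$, and $h_k=0$ otherwise. Then $h(0)=1$, $\rho(h)\preceq n^{-\kappa}$ and $\|h\|_*\preceq n^{1/2-\kappa}$. On $E$, the polynomial $h$ differs from $\{f(z)+\overline{f(\bar z)}\}/2$ by at most $\sum_{k>N}|f_k|r^k\preceq n^{-3/2}$. Since $E$ is symmetric, $\|h\|_E\preceq n^{-\kappa}$.

*Part (b).* We may assume that $\delta=\Lambda_n(h)\le1/8$. Let $p$ be the section of $h$ of degree $N$. By (5), for large $n$,
$$|p-1|\le2\delta\ \text{ on }F,\qquad |p|\le2\delta\ \text{ on }E .$$
Bernstein's inequality on discs and Markov's inequality on segments give $|p'|\le CN^2\delta$ on $K$. On the unit circle, $|p'|\le N^{3/2}|h|_2\le N^{3/2}\delta\sqrt n$. The maximum principle for $\ln|p'|-L\omega/2$ now yields
$$|p'|\le CN^2\delta\,n^{\omega/2}\quad\text{on }\mathbb D .$$

Choose a path from $F$ to $E$ on which $\omega\le2\kappa+1/L$. Consider the squares of a grid of mesh $L^{-2}$ that meet it. By Hölder continuity, $\omega\le2\kappa+C/L$ on these squares. Their union contains a polygonal path with the same endpoints and length at most $CL^2$. Integrating $p'$ along it gives
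$$1/2\le1-4\delta\le CL^2N^2\delta\,n^\kappa .\qquad\square$$

### Proof of Theorem 1

We have $T(\theta)\le4B^2$ and $|\sum_kh_k\gamma_k|\le B\|h\|_E$. Part (i) therefore follows from Lemma 1, Lemma 2(a) and (4).

*Part (ii), Step 1: duality.* Let $\mathcal C$ be the set of triples $(\beta,g,e)$ of real sequences such that

- $|\beta_k|\le b^k$ for all $k\ge0$;
- $g_k=\int_Ez^k\,d\nu$ for a complex measure $\nu$ of total variation at most $1$;
- $e_0=0$ and $|e|_2\le n^{-1/2}$.

This set is convex and weakly compact in $(\ell^2)^3$. For real $h\in\ell^2$,
$$\max_{\mathcal C}\{\beta_0-\langle h,\beta+g-e\rangle\}=\Lambda_n(h).$$
Here the term $\|h\|_E$ is attained by $g_k=\mathrm{Re}(uz^k)$, for suitable $|u|=1$ and $z\in E$.

The expression in braces is affine and continuous in each argument. By Sion's (1958) theorem, the infimum over $h$ and the maximum over $\mathcal C$ may be exchanged. The inner infimum is $-\infty$ unless $\beta+g=e$. Hence some triple in $\mathcal C$ satisfies
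$$\beta+g=e,\qquad \beta_0=\delta:=\inf_h\Lambda_n(h).$$

*Step 2: two priors.* Fix $z_0\in E$ and a small constant $\eta>0$. Put
$$\varsigma_k^\pm=1_{\{k=0\}}\pm\eta\beta_k,\qquad \gamma_k^\pm=\mathrm{Re}\,z_0^k\pm\eta g_k .$$
For $\eta$ small in terms of $r$, all four symbols are bounded below by a positive constant. These sequences are therefore autocovariances. Moreover $|\varsigma_k^\pm|/\varsigma_0^\pm\le b^k$.

Let $\xi_t=(\xi_t^+,\xi_t^-)\in\mathbb R^{2D}$ have independent centered stationary Gaussian coordinates. Those of $\xi^\pm$ have autocovariance $\varsigma_k^\pm/\varsigma_0^\pm$. Atomless Borel probability measures on Euclidean spaces are isomorphic modulo null sets. Choose such an isomorphism $\Psi$ from $\mathcal N(0,I_{2D})$ to $Q$, and put $X_t=\Psi(\xi_t)$.

Under the prior $\pm$, draw $w\sim\mathcal N(0,I_D)$ and define $m$ by
$$m(X_t)=(\varsigma_0^\pm/D)^{1/2}\,w^T\xi_t^\pm .$$
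Let the errors be an independent Gaussian process with autocovariance $\gamma^\pm$. Then (A3) and (A5) hold. By (G2), so does (A4), and $\alpha(k)\le Cr^k$ uniformly in $D$. Thus the law belongs to the class whenever $|w|^2\le2D$ and $B\ge B_0$.

*Step 3: the priors cannot be distinguished.* Keep $n$ fixed and let $D\to\infty$. The covariates have the same law under both priors. Given the covariates, and after integrating out $w$, the vector $(Y_1,\dots,Y_n)$ is centered Gaussian. By the law of large numbers, its covariance matrix converges to the one generated by $\varsigma^\pm+\gamma^\pm$. These two sequences differ by $2\eta e$. By (G1), the limiting total variation distance is at most $C\eta$, which is below $1/4$ for small $\eta$.

*Step 4: the parameters are separated.* In $L^2(Q)$, we have $\|m\|^2\to\varsigma_0^\pm$ in probability. Bessel's inequality gives $\mathbb E_w\langle m,f\rangle^2\le2\|f\|^2/D$ for each fixed $f$. The family $\mathcal M$ is compact in $L^2(Q)$, so $\sup_\theta|\langle m,m(\theta,\cdot)\rangle|\to0$ in probability. With $T_0=\min_\theta\|m(\theta,\cdot)\|^2$, it follows that
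$$T\to T_0+1\pm\eta\delta,\qquad S^2\to T_0+2 .$$
Here we used $\beta_0+g_0=0$.

The two limits of $T$, and those of $\zeta^2$, differ by at least $c\delta$. An estimator with risk below a small multiple of $\delta$ would give a test between the priors whose errors sum to less than $1/2$. This contradicts Step 3. Lemma 2(b) completes the proof of (ii).

*Part (iii).* Now $\beta=(\delta,0,0,\dots)$. Put $\ell=n^{-2/(4s+d)}$. By scaling down the triple, replace $\delta$ with $\min(\delta,\ell^{2s}/\ln n)$. This is still $\succeq n^{-\kappa}$.

Let $\psi$ be smooth and compactly supported, with $\sum_{j\in\mathbb Z^d}\psi^2(x-j)=1$. Under the first hypothesis, $m=0$ and $\gamma_k=\mathrm{Re}\,z_0^k$. Under the second, $\gamma=\gamma^+$ and
$$m(x)=(\eta\delta)^{1/2}\sum_jw_j\psi(x/\ell-j),$$
where the $w_j$ are independent standard normal variables. With probability tending to $1$, the Hölder norm of $m$ on $[0,1]^d$ is at most $C(\eta\delta\ln n)^{1/2}\ell^{-s}$. This is at most $1$ for small $\eta$.

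Given the covariates, the covariance of $m(X_t)$ and $m(X_{t'})$ equals $\eta\delta$ for $t=t'$. Otherwise it is at most $\eta\delta$ in absolute value, and it vanishes unless $|X_t-X_{t'}|\le C\ell$. The expected squared Frobenius distance between the two conditional covariance matrices of the responses is therefore at most
$$C\eta^2(n|e|_2^2+\delta^2n^2\ell^d)\le C\eta^2 .$$
By (G1), the total variation distance is at most $C\eta$.

The Gram matrix of the functions $\psi(\cdot/\ell-j)$ in $L^2(Q)$ has trace $1$ and operator norm $O(\ell^d)$. Hence $\|m\|^2=\eta\delta\{1+o_p(1)\}$. Also, by (6),
$$\sup_\theta|\langle m,m(\theta,\cdot)\rangle|=O_p\{(\delta\ell^d)^{1/2}\}.$$
Since $\kappa<1/2$, we have $d>4s$, and so $\ell^d\le1/n=o(\delta)$. Thus $T=T_0+\eta\delta+o_p(\delta)$ and $S^2=T_0+1+o_p(\delta)$ under the second hypothesis. The corresponding values under the first are $T_0$ and $T_0+1$. We conclude as in Step 4. □

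### Proof of Theorem 2

By Markov's inequality, $Z_n\le v$ with probability at least $1-\alpha$. On this event, Lemma 1 and $\int h\,d\mu\ge0$ give
$$T_n(h)+n^{-1/2}v\|h\|_*\ge\{1-\rho(h)\}T\qquad\text{for all }h\in\mathcal H_n .$$
Hence $U_n\ge T$. On the same event $\hat S^2-n^{-1/2}v\le S^2$, which proves (i).

In the other direction, we always have $S^2\zeta^2_{n,+}\le(U_n)_++n^{-1/2}(Z_n+v)$. Using Lemma 1 and $\rho(h)\le1/2$, we obtain for every $h\in\mathcal H_n$
$$\zeta^2_{n,+}-\zeta^2\le\frac{1+2\rho(h)}{S^2}\sum_kh_k\gamma_k+C\rho(h)+Cn^{-1/2}(Z_n+v)\|h\|_* . \tag{8}$$
It remains to choose $h$.

For (ii), fix $b'>b$ and consider $h(z)=\exp\{-(z/b')^{2j}\}$ with $2j>k_0$. As $j\to\infty$, we have $\rho(h)\to0$ and $\limsup\int h\,d\mu\le\mu([-b',b'])$. For fixed $j$, the Taylor sections of high degree are positive on $[-r,r]$ and converge uniformly there. Apply (8) to such a section. Then let $n$, the degree and $j$ tend to infinity in this order, and finally let $b'\downarrow b$.

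For (iii), let $p$ be the polynomial of Lemma 2(a) for $E=[a,r]$ and sample size $\lceil\sqrt n\rceil$. Put
$$h(z)=\int_z^rp'(y)^2\,dy\Big/\int_0^rp'(y)^2\,dy .$$
Then $h(0)=1$ and $h\ge0$ on $[-r,r]$. By the Cauchy–Schwarz inequality, the denominator is at least $\{1-p(r)\}^2\ge1/4$ for large $n$.

The inequalities of Bernstein and Markov give $\max_K|p'|\preceq n^{-\kappa/2}$. Hence $\|h\|_E\preceq n^{-\kappa}$. If $b>0$, then also $\max_F|h-1|\preceq n^{-\kappa}$, so $\rho(h)\preceq n^{-\kappa}$ by Cauchy's inequality. If $b=0$, the construction gives $p'=O(z^{k_0})$ near $0$, so $\rho(h)=0$. Finally, $\|h\|_*\preceq\|p\|_*^2\preceq n^{1/2-\kappa}$. Now apply (8).

For (iv), let $\lambda_1,\dots,\lambda_j$ be the support points, and take
$$h(z)=\prod_i\{1-(z/\lambda_i)^{k_0+1}\}^2 .$$
This fixed polynomial has $\rho(h)=0$ and $\int h\,d\mu=0$. □

### Proof of Theorem 3

Call $h$ admissible if it appears in the definition of $\delta_n(\mu)$. Since $|h-1|\le C|h|_2$ on $[-r,r]$, either $|h|_2\ge c$ or $\int h\,d\mu\ge\sigma^2/2$. Hence
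$$\delta_n(\mu)\ge cn^{-1/2}. \tag{9}$$

*Part (i).* Let $h$ be admissible, let $p$ be its section of degree $N$, and put $t=\max_{[-r,r]}|h-p|$. Then $\tilde h=(p+t)/(1+t)$ belongs to $\mathcal H_n$, and
$$\int\tilde h\,d\mu\le\int h\,d\mu+2t\sigma^2,\qquad \|\tilde h\|_*\le1+CN^{5/2}|h|_2 .$$
The claim follows from (5), (8) and (9).

*Part (ii).* Consider the pairs $(\mu',e)$ in which $\mu'\ge0$ is a measure on $[-r,r]$ of mass at most $\sigma^2$, $e_0=0$ and $|e|_2\le n^{-1/2}$. They form a convex, weakly compact set. For real $h\in\ell^2$ with $h_0=1$, put
$$A(h;\mu',e)=\int h\,d\mu-\int h\,d\mu'+\langle h,e\rangle .$$
With $t=\max_{[-r,r]}(-h)_+$, the function $(h+t)/(1+t)$ is admissible. Therefore
$$\max_{\mu',e}A=\int(h+t)\,d\mu+n^{-1/2}|h|_2\ge\delta_n(\mu).$$
By Sion's theorem, some pair has $\inf_hA\ge\delta_n(\mu)$. For this pair,
$$\int\lambda^k\,d\mu'=\gamma_k+e_k\quad(k\ge1),\qquad \delta:=\sigma^2-\mu'([-r,r])\ge\delta_n(\mu).$$

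Keep the covariate law of $P$, and partition $\mathbb R^d$ into sets $A_1,\dots,A_D$ of equal probability. Replace the errors by a Gaussian process with measure $(1-\eta)\mu+\eta\mu'$, independent of the covariates. Replace $m$ by
$$m'=m+(\eta\delta)^{1/2}\sum_jw_j1_{A_j},$$
where the $w_j$ are independent standard normal variables.

Let $\eta$ be small and $D\to\infty$. By (G2) and the slack in (A2), the new law lies in $\mathcal P_+$ with prior probability tending to $1$. As in Step 4 above, its index converges in probability to $\zeta^2+\eta\delta/S^2$.

Except with probability $n^2/D$, the covariates fall in distinct cells. Given such covariates, $Y_t-m(X_t)$ is Gaussian with autocovariance $\gamma+\eta e$ under the mixture, and $\gamma$ under $P$. The symbol of $\gamma$ is at least $\sigma^2(1-r)/(1+r)$. By (G1), the total variation distance is at most $C\eta+n^2/D$. Coverage under the new laws now implies
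$$P\{\bar\zeta^2\ge\zeta^2+\eta\delta/(2S^2)\}\ge1-\alpha-C\eta .$$
Choose $\eta$ so that the right side is at least $1/2$, and note that $S^2\le5B^2$.

*Part (iii).* Every admissible $h$ has $\int h\,d\mu\ge\mu(\{0\})$. The choice $h=(1-z^2)^j$, with $j$ large, shows that $\mu(\{0\})$ is the limit of $\delta_n(\mu)$. For a finite support not containing $0$, use (9) and the polynomial in the proof of Theorem 2(iv).

Conversely, suppose that $\sqrt n\,\delta_n(\mu)$ is bounded along a subsequence. There are then admissible functions, bounded in $\ell^2$, whose integrals tend to $0$. A further subsequence converges locally uniformly on $\mathbb D$ to an admissible $h$ with $\int h\,d\mu=0$. The support of $\mu$ lies among the zeros of $h$ in $[-r,r]$. Since $h$ is holomorphic and $h(0)=1$, these zeros are finite in number and exclude $0$.

*Part (iv).* For the upper bound, square the polynomial of Lemma 2(a) for sample size $\lceil\sqrt n\rceil$.

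For the lower bound, let $h$ be admissible with objective value $\delta$, and let $p$ be its section of degree $N$. By (5) and the assumption on $\mu$, we have $\int_E|p(\lambda)|\,d\lambda\le C\delta$. By Markov's polynomial inequality, $|p|\ge\|p\|_E/2$ on a subinterval of $E$ of length $cN^{-2}$. Hence $\|h\|_E\le CN^2\delta$, and so $\Lambda_n(h)\le CN^2\delta$. Apply Lemma 2(b). □

### Proof of Theorem 4

*Upper bound.* The diffusion is reversible, with Dirichlet form $\mathbb E|\nabla f(X_0)|^2$. By the spectral theorem, the autocovariances of $\Delta(\theta,X_t)$ are the moments of a nonnegative measure $\nu_\theta$ on $(0,1]$. Both its mass and $\int\ln(1/\lambda)\,d\nu_\theta$ are at most $4B^2$. Since the errors are uncorrelated,
$$\sum_kh_kc_k(\theta)-\{\mathbb EY_0(\theta)\}^2=\sigma^2+\int(1-\lambda)^J\,d\nu_\theta .$$
Splitting at $\lambda=J^{-1/2}$ bounds the integral by $8B^2/\ln J+4B^2e^{-\sqrt J}$. Also, $\|h\|_*\le(J+1)^2n^{1/4}$. The bound on $\mathbb EZ_n$, together with (7) and (4), gives the claim.

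*Lower bound.* Let $J'=\lceil\log_2n\rceil\ge8$ and $I=[J'^{-3},1/2]$. Markov's polynomial inequality on $[0,1/2]$ gives $|p(0)|\le2\max_I|p|$ for every polynomial of degree at most $J'$.

By the theorems of Hahn–Banach and Carathéodory, the functional $p\mapsto p(0)/2$ is represented by a finitely supported signed measure $\nu^+-\nu^-$ on $I$, of total variation at most $1$. This measure has mass $1/2$, and its moments of orders $1,\dots,J'$ vanish. Put $t=1/(3\ln J')$.

For each atom $\lambda$, take a block $x_\lambda$ of $D$ independent Ornstein–Uhlenbeck coordinates with drift coefficient $\ln(1/\lambda)$. Each coordinate has variance $1/\ln(1/\lambda)$ and autocorrelation $\lambda^k$. Under the prior $\pm$, let
$$m(x)=\sum_\lambda\{t\,\nu^\pm(\{\lambda\})\ln(1/\lambda)/D\}^{1/2}\,w_\lambda^Tx_\lambda,$$
with independent $w_\lambda\sim\mathcal N(0,I_D)$. Let the errors be i.i.d. $\mathcal N(0,2-t\nu^\pm(I))$, independent of the covariates.

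As $D\to\infty$, the squared Lipschitz constant of $m$ converges to $t\int\ln(1/\lambda)\,d\nu^\pm\le1$. By (G2), $\alpha(k)\le2^{-k}$. Thus the laws belong to the class with prior probability tending to $1$.

The limiting conditional autocovariances of the responses agree up to lag $J'$, and differ by at most $2^{-k}$ at each later lag $k$. By (G1), the limiting total variation distance is $O(n^{-1/2})$. The limits of $\zeta^2$ are $t\nu^\pm(I)/2$, and they differ by $t/4$. The testing argument of Step 4 completes the proof. □
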